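# A DIRECT PROOF OF STRONG CONVERGENCE OF A VISCOSITY ITERATION FOR A SEQUENCE OF NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alimohammady and Dadashi proved that a composite viscosity iteration for a convergent sequence of nonexpansive mappings converges strongly whenever it is asymptotically regular, under standard conditions on the parameters and the fixed point sets. The space is reflexive, its norm is uniformly Gâteaux differentiable, and its weakly compact convex subsets have the fixed point property. We give a short, self-contained proof that uses no implicit approximating curve, Banach limit or subsequence of the iterates. The limit is found by minimizing a weighted mean of the squared distances to the iterates, and convergence follows from one telescoping sum.

*Mathematics Subject Classification.* 47H06, 47H09, 47H10.

*Key words and phrases.* Viscosity approximation, Halpern iteration, asymptotic center, weighted mean, strong convergence.

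## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Banach space $E$. A self-mapping of $C$ is *nonexpansive* if it is $1$-Lipschitz, and a *contraction* if it is $\rho$-Lipschitz for some $\rho\in(0,1)$. We write $F(T)$ for the fixed point set of $T$.

To approximate a fixed point of a nonexpansive mapping $T$, Halpern [2] used the scheme
$$x_{n+1}=\beta_nu+(1-\beta_n)Tx_n .$$
Its convergence for parameters such as $\beta_n=1/n$ is due to Wittmann [3] in Hilbert spaces, and to Shioji and Takahashi [4] in a class of spaces that includes the uniformly smooth ones. Moudafi [5] replaced the anchor $u$ by $f(x_n)$, where $f$ is a contraction. Two-step variants were studied by Yao, Chen and Yao [6] for one mapping, by Plubtieng and Wangkeeree [7] for a sequence of mappings, and by Maingé and Moudafi [8] with an auxiliary nonexpansive mapping $S$. Alimohammady and Dadashi [1] combined these variants in the scheme
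$$
\begin{cases}
x_1\in C,\\
y_n=\alpha_nSx_n+(1-\alpha_n)T_nx_n,\\
x_{n+1}=\beta_nf(x_n)+(1-\beta_n)y_n,
\end{cases}\tag{1}
$$
where $T_n$ converges to $T$. Their main result is the strong convergence theorem [1, Theorem 1].

The proof in [1] goes through the implicit curve $z_t=tf(z_t)+(1-t)Tz_t$, as do the shortest proofs known to us in this class of spaces. There are three stages.

1. One proves that $z_t$ converges to a fixed point $p$ as $t\downarrow0$. This is Reich's theorem [9], in a form developed in [10, 11]. A short proof, due to Morales [12] and presented in [13, Section 3], minimizes a convex function to obtain convergent subsequences and then shows that their limits agree.
2. One compares $x_n$ with $z_t$ and interchanges the limits in $n$ and $t$ to obtain $\limsup_n\langle f(p)-p,J(x_n-p)\rangle\le0$, where $J$ is the duality mapping.
3. One derives a recursive inequality for $\|x_n-p\|^2$ and applies Xu's lemma [14].

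The general treatments of Chancelier [15] and of Aoyama and Toyoda [16] also rest on the curve. Suzuki [17] reduces viscosity schemes to Halpern's scheme, whose convergence must then still be proved.

In this paper we prove the theorem without the curve. We minimize
$$\Phi(z)=\limsup_{n\to\infty}\frac{\sum_{k\le n}w_k\|x_k-z\|^2}{\sum_{k\le n}w_k},$$
where the weights $w_k$ are those that make the recursive inequality telescope. The telescoped sum involves only a weighted mean of the numbers $\langle f(p)-p,J(x_k-p)\rangle$, and this mean is approximated by a difference quotient of the means that define $\Phi$. So the construction of the curve, the subsequence argument and all of stage 2 disappear, and stage 3 becomes a summation.

Taking a fixed point $p$ among the minimizers of a convex function and testing minimality in the direction of the anchor is an idea from the proofs of Reich's theorem [9, 10, 12]. Its version with an upper limit is the one used by Morales. The weights come from a discrete integrating factor, a classical device that also underlies Xu's lemma. What we have not found elsewhere is the use of these weights in the function being minimized.

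## 2. Preliminaries

The norm of $E$ is *uniformly Gâteaux differentiable* if, for each $v\in E$, the quotient $(\|u+sv\|-\|u\|)/s$ converges as $s\to0$, uniformly over $\|u\|=1$. In that case each $x\in E$ determines a unique $Jx\in E^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and the limit of the quotient is $\langle v,Ju\rangle$. Also $J(\lambda x)=\lambda Jx$ for real $\lambda$. We need two standard facts.

**Lemma 1.** *Let the norm of $E$ be uniformly Gâteaux differentiable.*

(a) *For all $x,y\in E$ we have $\|x\|^2\le\|y\|^2+2\langle x-y,Jx\rangle$.*

(b) *For each $v\in E$,*
$$\frac{\|x\|^2-\|x-tv\|^2}{t}\longrightarrow2\langle v,Jx\rangle\qquad(t\downarrow0),$$
*uniformly for $x$ in bounded sets. In particular, $x\mapsto\langle v,Jx\rangle$ is continuous.*

*Proof.* (a) The right side minus the left side is $\|x\|^2+\|y\|^2-2\langle y,Jx\rangle\ge(\|x\|-\|y\|)^2$.

(b) The quotient is the product of $\|x\|+\|x-tv\|$ and $(\|x\|-\|x-tv\|)/t$. For $0<\delta\le\|x\|\le R$ these factors converge uniformly to $2\|x\|$ and $\langle v,Jx\rangle/\|x\|$, by the definition with $u=x/\|x\|$ and $s=-t/\|x\|$. For $\|x\|<\delta$, both the quotient and $2\langle v,Jx\rangle$ have modulus at most $(2\delta+t\|v\|)\|v\|$. Since $\delta$ is arbitrary, the convergence is uniform on $\|x\|\le R$. □

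We also use two textbook facts. First, if $w_k\ge0$, $\sum w_k=\infty$ and $s_k\to0$, then $\sum_{k\le n}w_ks_k/\sum_{k\le n}w_k\to0$. Second, if $E$ is reflexive and $\Phi:C\to\mathbb R$ is convex and continuous with bounded sublevel sets, then the minimizers of $\Phi$ form a nonempty weakly compact convex set.

## 3. Main results

We make the following assumptions in this section.

- $E$ is reflexive, its norm is uniformly Gâteaux differentiable, and every nonexpansive self-mapping of a nonempty weakly compact convex subset of $E$ has a fixed point.
- $C\subset E$ is nonempty, closed and convex. The mappings $S,T_n:C\to C$ are nonexpansive, and $f:C\to C$ is a contraction with constant $\rho$.
- The limit $Tz=\lim_nT_nz$ exists for every $z\in C$, and $F:=F(T)=\bigcap_nF(T_n)\ne\emptyset$.

The mapping $T$ is then nonexpansive. In [1], the convergence of $T_n$ comes from the stronger condition of Aoyama, Kimura, Takahashi and Toyoda [18]:
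$$\sum_{n=1}^\infty\sup_{z\in B}\|T_{n+1}z-T_nz\|<\infty\quad\text{for every bounded }B\subset C.\tag{2}$$
This makes each $\{T_nz\}$ a Cauchy sequence, so the following theorem contains [1, Theorem 1].

**Theorem 1.** *Under the assumptions above, let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ satisfy*
$$\text{(C1)}\quad\alpha_n/\beta_n\to0,\qquad\qquad\text{(C2)}\quad\beta_n\to0,\quad\sum_{n=1}^\infty\beta_n=\infty .$$
*Let $\{x_n\}$ be given by (1), and suppose that it is asymptotically regular, that is, $\|x_{n+1}-x_n\|\to0$. Then $\{x_n\}$ converges strongly to the unique $p\in F$ such that*
$$\langle(I-f)p,J(p-q)\rangle\le0\qquad\text{for all }q\in F.\tag{3}$$

*Proof.* Put $G=I-f$ and $c=1-\rho$. Since $f$ is $\rho$-Lipschitz,
$$\langle Gx-Gy,J(x-y)\rangle\ge c\|x-y\|^2\qquad(x,y\in C).\tag{4}$$
All $o$-terms below refer to $n\to\infty$.

*Step 1: the one-step inequality.* Let $q\in F$. Then
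$$\|y_n-q\|\le\|x_n-q\|+\alpha_n\|Sq-q\|.\tag{5}$$
Put $L=\|f(q)-q\|+\|Sq-q\|$. For large $n$ we have $\alpha_n\le\beta_n$, and hence
$$\|x_{n+1}-q\|\le(1-c\beta_n)\|x_n-q\|+\beta_nL\le\max\{\|x_n-q\|,L/c\}.$$
So $\{x_n\}$ is bounded, and so are $\{f(x_n)\}$, $\{Sx_n\}$, $\{T_nx_n\}$ and $\{y_n\}$.

Since $\alpha_n,\beta_n\to0$, we have $x_{n+1}-y_n\to0$ and $y_n-T_nx_n\to0$. Asymptotic regularity now gives $x_n-T_nx_n\to0$ and
$$x_{n+1}-y_n=\beta_n(f(x_n)-y_n)=-\beta_nGx_{n+1}+o(\beta_n).$$
Apply Lemma 1(a) to $x_{n+1}-q$ and $y_n-q$. By (5) and (C1), we get
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-2\beta_n\langle Gx_{n+1},J(x_{n+1}-q)\rangle+o(\beta_n).\tag{6}$$

*Step 2: the choice of $p$.* Define
$$W_1=w_1=1,\qquad W_{n+1}=(1+c\beta_n)W_n,\qquad w_{n+1}=c\beta_nW_n .$$
Then $W_n=w_1+\dots+w_n$, and $W_n\to\infty$ by (C2). For $z\in C$ put
$$\Phi_n(z)=\frac1{W_n}\sum_{k=1}^nw_k\|x_k-z\|^2,\qquad\Phi(z)=\limsup_{n\to\infty}\Phi_n(z).$$
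The functions $\Phi_n$ are convex, they have a common Lipschitz constant on each bounded set, and $\Phi_n(z)\ge(\|z\|-R)^2$ when $\|z\|\ge R:=\sup_k\|x_k\|$. These properties pass to $\Phi$. Hence its minimizers on $C$ form a nonempty weakly compact convex set $K$.

For each $z\in C$,
$$\|x_n-Tz\|\le\|x_n-T_nx_n\|+\|x_n-z\|+\|T_nz-Tz\|=\|x_n-z\|+o(1).$$
Squaring and averaging gives $\Phi(Tz)\le\Phi(z)$. Thus $T(K)\subset K$, and by the hypothesis on $E$ there is a point $p\in K\cap F$.

*Step 3: convergence.* Put $d_n=\|x_n-p\|^2$ and $v=(f(p)-p)/c$. By (4),
$$\langle Gx_n,J(x_n-p)\rangle\ge c\,d_n-c\langle v,J(x_n-p)\rangle .$$
So (6), with $q=p$, gives
$$(1+c\beta_n)d_{n+1}-d_n\le c\beta_n\big[\,2\langle v,J(x_{n+1}-p)\rangle-d_{n+1}+o(1)\big].$$
Multiply by $W_n$. The left side becomes $W_{n+1}d_{n+1}-W_nd_n$, and the factor before the bracket becomes $w_{n+1}$. Summing, and dividing by $W_n\to\infty$, we obtain
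$$d_n+\Phi_n(p)\le\frac1{W_n}\sum_{k=1}^n2w_k\langle v,J(x_k-p)\rangle+o(1).$$

Fix $0<t\le c$. Then $p+tv$ lies on the segment from $p$ to $f(p)$, so it belongs to $C$. By Lemma 1(b), the mean on the right is at most
$$\frac{\Phi_n(p)-\Phi_n(p+tv)}t+\varepsilon(t),$$
where $\varepsilon(t)$ does not depend on $n$ and tends to $0$ as $t\downarrow0$. Therefore
$$t\,d_n+\Phi_n(p+tv)\le(1-t)\Phi_n(p)+t\,\varepsilon(t)+o(1).\tag{7}$$

Both terms on the left of (7) are nonnegative. Drop the first and take upper limits. Since $p$ minimizes $\Phi$,
$$\Phi(p)\le\Phi(p+tv)\le(1-t)\Phi(p)+t\,\varepsilon(t).$$
Thus $\Phi(p)\le\varepsilon(t)$ for every $t\in(0,c]$, and so $\Phi(p)=0$. Now drop the second term of (7) instead. This gives $\limsup_nd_n\le\varepsilon(t)$ for every $t\in(0,c]$. Hence $x_n\to p$.

*Step 4: the variational inequality.* Let $q\in F$ and $\delta=\langle Gp,J(p-q)\rangle$. Since $Gx_n\to Gp$, the continuity statement in Lemma 1(b) gives $\langle Gx_n,J(x_n-q)\rangle\to\delta$. If $\delta>0$, then (6) yields
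$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-\delta\beta_n$$
for all large $n$, which contradicts $\sum\beta_n=\infty$. This proves (3).

If $p'\in F$ is another solution, adding the two inequalities gives $\langle Gp-Gp',J(p-p')\rangle\le0$. Then $p=p'$ by (4). □

**Remark 1.** Every uniformly smooth space satisfies our assumptions on $E$ (see [16, Remark 3.7] and the references there), so [1, Theorem 2] follows as well. The fixed point property is a hypothesis of [1, Theorem 1], and we use it only at the end of Step 2. The recent preprint [19] states that it holds in every reflexive space. Nothing here depends on that result.

The other convergence theorems of [1] replace asymptotic regularity by conditions on the parameters. They follow from Theorem 1 by the usual perturbation estimates.

**Theorem 2.** *In addition to the assumptions of this section, suppose that (2) holds. Let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ satisfy* (C2) *and*
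$$\text{(C3)}\quad\sum_{n=1}^\infty\big(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|\big)<\infty ,$$
*together with either* (C1) *or*
$$\text{(C4)}\quad\sum_{n=1}^\infty\alpha_n<\infty .$$
*Then the sequence (1) converges strongly to the unique solution $p\in F$ of (3).*

*Proof.* Let $c=1-\rho$. If nonnegative numbers satisfy
$$a_{n+1}\le(1-c\beta_n)a_n+e_n,\qquad\sum e_n<\infty,\tag{8}$$
then $a_n\to0$. Indeed, iterating from an index $m$ and using (C2) gives $\limsup_na_n\le\sum_{k\ge m}e_k$.

Write (1) as $x_{n+1}=U_nx_n$, where
$$U_n=\beta_nf+(1-\beta_n)\big(\alpha_nS+(1-\alpha_n)T_n\big)$$
is $(1-c\beta_n)$-Lipschitz.

Assume (C1). The set $B=\{x_n:n\ge1\}$ is bounded, since that part of Step 1 did not use asymptotic regularity. The mappings $f,S,T_n$ are uniformly bounded on $B$. Hence, for some constant $M$,
$$e_n:=\|U_{n+1}x_{n+1}-U_nx_{n+1}\|\le M\big(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|\big)+\sup_{z\in B}\|T_{n+1}z-T_nz\|.$$
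So $a_n=\|x_{n+1}-x_n\|$ satisfies (8), and Theorem 1 applies.

Assume (C4). Let $\{x_n'\}$ be generated by (1) with every $\alpha_n$ replaced by $0$. By the first case, $x_n'\to p$. The numbers $a_n=\|x_n-x_n'\|$ satisfy (8) with $e_n=\alpha_n\|Sx_n'-T_nx_n'\|$. Hence $x_n\to p$. □

**Remark 2.** Theorem 2 contains [1, Theorems 3–5]. The proof of [1, Theorem 5] infers (C1) from (C2) and (C4), and this implication is false. For example, take $\beta_n=1/n$, and let $\alpha_n=1/n$ when $n$ is a square and $\alpha_n=0$ otherwise. The last paragraph of the proof above shows that the statement of that theorem is nevertheless correct.

## 4. Application to zeros of $m$-accretive operators

Let $A\subset E\times E$ be $m$-accretive. This means that for each $r>0$ the resolvent $R_r=(I+rA)^{-1}$ is a single-valued nonexpansive mapping of $E$ into the domain $D(A)$. Its fixed point set is $A^{-1}(0)$. The resolvent identity $R_rz=R_s\big(\tfrac srz+(1-\tfrac sr)R_rz\big)$ gives
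$$\|R_rz-R_sz\|\le\frac{|r-s|}r\,\|z-R_rz\|\qquad(r,s>0).\tag{9}$$

**Theorem 3.** *Let $E$, $C$, $S$ and $f$ be as in Section 3, and let $A$ be $m$-accretive with $D(A)\subset C$ and $A^{-1}(0)\ne\emptyset$. Suppose that $\inf_nr_n>0$ and $\sum|r_{n+1}-r_n|<\infty$, and let $\{\alpha_n\},\{\beta_n\}$ be as in Theorem 2. Then the sequence (1) with $T_n=R_{r_n}|_C$ converges strongly to the unique $p\in A^{-1}(0)$ that satisfies (3) with $F=A^{-1}(0)$.*

*Proof.* Each $T_n$ maps $C$ into $C$, and $r_n$ converges to some $r>0$. For $q\in A^{-1}(0)$ we have $\|z-R_{r_n}z\|\le2\|z-q\|$. So (9) gives both (2) and $T_nz\to R_rz$. All these resolvents have the fixed point set $A^{-1}(0)$, and Theorem 2 applies. □

The schemes of [1, Section 4] arise when $S$ is a resolvent of $A$, with the further options that $f$ is constant or $\alpha_n=0$.
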